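# The Value of Adaptivity in Offline Policy Evaluation: $n$ Adaptive Episodes Can Be Worth $n^{3/2}$ Independent Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive logger can find good policies, and it can also react to particular outcomes. Madhow, Qiao, Yin and Wang asked whether the second ability ever helps Offline Policy Evaluation. We determine its worst-case value in tabular MDPs. The task is to produce a valid confidence interval of a given length, and the benchmark is the best list of logging policies fixed in advance *with full knowledge of the MDP*. With $S$ states and horizon $H$, if $n$ adaptive episodes suffice, then so do $O(H^2\,n\min\{\sqrt n,S^{1/3}\})$ independent ones. For every fixed $H\ge2$, this is attained up to a constant factor. For one-sided confidence bounds, the advantage of adaptive logging can be exponential in the horizon.

## 1 Introduction

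Offline Policy Evaluation (OPE) estimates the value of a target policy from logged episodes. Real logs are often adaptive: each logging policy depends on the episodes that came before it. The usual view is that adaptivity helps by locating good logging policies, while the dependence it creates is a cost. On this view, a designer who already knew the MDP would list the right policies in advance and run them independently.

Madhow et al. (2023) proposed a test of this view. They compared an adaptive dataset with its *shadow*, obtained by running the same policies afresh, and asked whether some forms of adaptivity are beneficial. Their two-state simulation found no evidence of a benefit.

We show that an adaptive dataset can be polynomially more useful than its shadow, and indeed than every non-adaptive dataset. We also find the largest possible gain. For fixed $H\ge 2$, the worst-case number of optimally designed independent episodes needed to replace $n$ adaptive ones is
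$$\Theta\big(n\cdot\min\{\sqrt n,\ S^{1/3}\}\big).$$

The gain appears already with two steps. Suppose the target occasionally enters one of many states with noisy rewards. An adaptive logger revisits exactly those states that the target was seen to enter. A non-adaptive logger can sample from the same distribution over states, but it gets different states. Its data then cannot exclude a hidden correlation between where the target goes and what it earns there.

Section 2 defines the comparison and our estimator. Section 3 states the results and outlines the arguments. The appendices contain complete proofs.

### 1.1 Related Work

Yin and Wang (2020) proved that the tabular marginalized importance sampling (TMIS) estimator is asymptotically efficient for independent episodes. Madhow et al. (2023) bounded its error for adaptive ones. Adaptivity is known to bias sample means (Shin et al., 2019) and to widen confidence intervals in linear models (Lattimore, 2023; Lin et al., 2023). We study the opposite direction.

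Adaptive methods can beat non-adaptive methods that *do not know the instance*. See Xiao et al. (2022) for RL and Heinrich (2024) for computing means. Our benchmark knows the instance.

In sequential design, adaptive methods typically aim to match such an oracle allocation (Chernoff, 1959; Garivier and Kaufmann, 2016). Work on logging for OPE likewise seeks a variance-minimizing policy or allocation (Hanna et al., 2017; Mukherjee et al., 2022; Douglas et al., 2026). Zhong et al. (2022) use adaptivity to reduce the error of the Monte Carlo estimator relative to on-policy sampling. Our lower bounds apply to all fixed designs and all interval procedures.

The closest analogues we know lie outside RL. For certifying a known Boolean input, adaptivity gains only a constant factor (Aaronson, 2008). For certifying quantum states with single-qubit measurements, it can gain an exponential factor (Gupta et al., 2025). We know of no earlier determination of this gap for policy evaluation.

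### 1.2 Novel Contributions

Our main contribution is a reduction that converts any adaptive logger into a non-adaptive one, together with a two-step MDP showing that its overhead is optimal for each fixed horizon. The reduction runs a splitting algorithm on data collected beforehand. It rations these data so that they never run out, which avoids logarithmic losses.

Several ingredients are classical:

- Splitting comes from rare-event simulation (Kahn and Harris, 1951; Glasserman et al., 1999).
- Our control variates are those of the doubly robust estimator (Jiang and Li, 2016).
- Reading logged data from tapes appears in Mandel et al. (2016) and Madhow et al. (2023).
- Our lower bound uses paired perturbations as in Paninski (2008).

## 2 Preliminaries

### 2.1 Symbols, notation, and MDP basics

An MDP has $S$ states, $A$ actions, horizon $H$ and a fixed initial state. A *cell* is a triple $i=(h,s,a)$. A visit to $i$ produces a reward $R\in[0,1]$ and a next state $s'$, with an arbitrary joint law $\nu_i$. Policies are Markov and may be stochastic.

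Fix an MDP $M$ and a target policy $\pi$. Write $v$, $V_h$ and $Q_h$ for its value and value functions, with $V_{H+1}=0$. Let $d_i$ be the probability that $\pi$ visits $i$. The *residual* of a transition out of $i=(h,s,a)$ is
$$\xi=R+V_{h+1}(s')-Q_h(s,a).$$
Always $|\xi|\le H$. Under $\nu_i$ the residual has mean zero, and we denote its variance by $\sigma_i^2$.

Primes denote quantities in another MDP $M'$ with the same states, actions, horizon and initial state. Residuals are always computed with the value functions of $M$. The letters $c,C$ denote positive universal constants.

### 2.2 Motivation and Problem Setup

An *adaptive* logger chooses each episode's policy from earlier episodes and private randomness. A *non-adaptive* logger runs a fixed list of policies independently. A *precommitted* logger draws the whole list at random before seeing any data.

We allow both the logger and the analysis to be designed for $M$. Accuracy at $M$ alone would then be trivial, since the analyst could report $v$. We therefore require the conclusion to remain valid if the MDP is something else.

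**Definition 2.1.** Given a logger, an interval $I$ computed from its data and randomness is *honest* if $\Pr_{M'}(v'\in I)\ge0.9$ for every $M'$. The logger *resolves* $(M,\pi,\varepsilon)$ if some honest interval has length at most $\varepsilon$ with probability at least $0.9$ under $M$.

Let $N_{\rm ad}(M,\pi,\varepsilon)$ be the least positive number of episodes with which an adaptive logger resolves $(M,\pi,\varepsilon)$. Define $N_{\rm na}$ in the same way for non-adaptive loggers.

Clearly $N_{\rm ad}\le N_{\rm na}$. Lower bounds on $N_{\rm na}$ also apply to shadow datasets analyzed conditionally on their policies, as in Madhow et al. (2023). Indeed, suppose an interval is honest for each fixed list of policies and is short with probability $0.9$. Then it is short with probability at least $0.9$ for some fixed list.

### 2.3 Our estimator

Partition the cells with $\pi_h(a\mid s)>0$ into *groups*, each contained in a single pair $(h,s)$. A *$g$-suffix* starts at the step and state of group $g$, draws its action from $\pi$ conditioned on $g$, and follows $\pi$ to the end.

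A *tree* starts with one particle of mass $1$, which follows an episode of $\pi$. For $h=1,\dots,H$:

1. Each existing particle, of mass $x$ and in group $g$, recruits some number $j\ge0$ of fresh $g$-suffixes as new particles. It and its recruits each receive mass $x/(j+1)$.
2. Every particle makes its step-$h$ transition and scores its mass times its residual.

Let $Y$ be the total score. From $m$ trees we report the interval
$$v+\frac1m\sum_{t=1}^mY_t\ \pm\ \Big(\frac\varepsilon4+\frac{12}{m^2\varepsilon}\sum_{t=1}^mY_t^2\Big).\tag{1}$$
An adaptive logger can collect suffixes when they are needed. A non-adaptive logger must collect them in advance.

## 3 Theoretical Results

### Upper Bounds

Our first theorem limits what any adaptive logger can gain.

**Theorem 3.1 (Removing adaptivity).** For every $M$, $\pi$ and $\varepsilon>0$, with $n=N_{\rm ad}(M,\pi,\varepsilon)$,
$$N_{\rm na}(M,\pi,\varepsilon)\le CH^2\,n\min\{\sqrt n,\ S^{1/3}\}.$$

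This requires no exploration assumption and does not depend on $A$.

Next we give an instance-dependent guarantee for adaptive logging. Let $\rho_i$ be the largest probability with which any policy visits $i$, and set
$$\Gamma=\sum_{i:\,d_i>0}\frac{d_i\sigma_i}{\sqrt{\rho_i}}.$$

**Theorem 3.2 (Adaptive logging).** For every $M$, $\pi$ and $0<\varepsilon\le H$,
$$N_{\rm ad}\le C\Big(\frac{\Gamma^2}{\varepsilon^2}+\frac{H^2}\varepsilon\Big).$$
If $\rho_i=1$ whenever $d_i\sigma_i>0$, then also $N_{\rm ad}\ge c\big(\Gamma^2/(H^4\varepsilon^2)+1/\varepsilon\big)$.

The leading error $\Gamma/\sqrt n$ has the form $\sum_id_i\sigma_i/\sqrt{n_i}$ of the bound of Madhow et al. (2023), with every count set to its largest possible expectation $n\rho_i$. For this purpose-built logger, the remainder involves neither $S$ nor a minimum visitation probability.

### Lower Bounds for Non-Adaptive Logging

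**Theorem 3.3 (Separation).** Let $H\ge2$, let $r\ge2$ be even, let $q\in(0,1]$, and put $\varepsilon=q/(5r^2)$.

(a) There is an MDP with $S=A=r^3+1$ and a deterministic target for which
$$N_{\rm ad}\le \frac{CH^2r^2}{q},\qquad N_{\rm na}>\frac{r^3}{4q}.$$

(b) For $q=1$ and $S=A=r^9+1$, the same bounds hold, and the lower bound applies to every precommitted logger.

Part (b) shows that correlating the policies in advance cannot substitute for reacting to outcomes. Part (a) and Theorem 3.1 give the main result.

**Corollary 3.4 (The value of adaptivity).** Let $\mathcal N(n,S,H)$ be the supremum of $N_{\rm na}$ over all instances with horizon $H$, at most $S$ states, any finite number of actions, and $N_{\rm ad}\le n$. For $H\ge2$, $S\ge9$ and $n\ge CH^2$,
$$cH^{-3}\le\frac{\mathcal N(n,S,H)}{n\min\{\sqrt n,S^{1/3}\}}\le CH^2.$$

Safe deployment often requires only a lower confidence bound (Thomas et al., 2015). Call $\underline v$ honest if $\Pr_{M'}(\underline v\le v')\ge0.9$ for every $M'$. For this task there is no polynomial analogue of the $H^2n^{3/2}$ bound.

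**Theorem 3.5 (One-sided bounds).** For every $H\ge3$, there is an MDP with $S,A\le2^{O(H)}$ and a deterministic target with $v>0$ such that:

- an adaptive logger with $CH^2$ episodes gives an honest $\underline v$ with $\Pr_M(\underline v\ge v/20)\ge0.9$;
- every precommitted logger needs more than $2^{H-3}$ episodes to give an honest $\underline v$ with $\Pr_M(\underline v>0)\ge0.9$.

### 3.1 Proof sketches

**Upper bounds.** Treat $H$ as a constant. If $n$ adaptive episodes suffice, a change of measure gives $\varepsilon\gtrsim1/n$ and $\sum_id_i\sigma_i^2\lesssim\varepsilon\sqrt n$. Hence $O(n^{3/2})$ on-policy episodes suffice.

For the second bound, we collect suffixes at $k$ times the adaptive logger's expected visitation rates and run the splitting estimator on them. We cannot know in advance which rarely visited states will need suffixes. A second use of the change of measure shows that this costs variance $O(\varepsilon^2\sqrt S/k^{3/2})$. So $k$ of order $S^{1/3}$ is enough.

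**Lower bounds.** We perturb both the probability of entering a state and its mean reward, using the same hidden sign. Their product shifts the value. Independent episodes detect this shift only through rare on-policy visits or through accidental repeated visits to a state.

## 4 Conclusion and Future Work

Adaptivity has statistical value beyond the choice of good logging policies. At a fixed horizon, the largest saving for two-sided evaluation is a factor of order $\min\{\sqrt n,S^{1/3}\}$. A large saving requires many states, which is consistent with the null result in the simulation of Madhow et al. (2023).

Our dependence on $H$ is not sharp. We have also not determined the optimal dependence on $S$ for precommitted loggers or for one-sided bounds. The corresponding question for offline learning remains open.

# Appendix

## A Concentration and testing inequalities

The first lemma is a simple empirical Bernstein bound; compare Howard et al. (2021).

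**Lemma A.1.** Suppose $m\varepsilon\ge24H^2$, $|Y_t|\le H^2$, and $\mathbb E_{M'}[Y_t\mid Y_1,\dots,Y_{t-1}]=v'-v$ for every $M'$. Then (1) is honest. If also
$$\mathbb E_M\sum_tY_t^2\le m^2\varepsilon^2/1000,\tag{2}$$
then its length is at most $\varepsilon$ with probability at least $0.95$ under $M$.

*Proof.* Take $\lambda=\pm12/(m\varepsilon)$, so that $|\lambda Y_t|\le1/2$. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$,
$$\mathbb E_{M'}\exp\Big(\lambda\sum_t\big(Y_t-(v'-v)\big)-\lambda^2\sum_tY_t^2\Big)\le1.$$
For each sign, the exponent exceeds $3$ with probability at most $e^{-3}<0.05$. Rearranging gives honesty.

The length is at most $\varepsilon$ when $\sum_tY_t^2\le m^2\varepsilon^2/48$. Markov's inequality gives the second claim. ∎

**Lemma A.2.** Let $Z$ be a sum of $m$ variables in $[0,1]$, each with conditional mean $d$ given its predecessors. Put $b=md+1$. Then $\mathbb E[Z(Z+b)^2]\le5md\,b^2$.

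*Proof.* Replace the summands by independent Bernoulli$(d)$ variables, starting with the last. No replacement decreases the expectation of a convex function of the sum. With $\mu=md$, this gives
$$\mathbb EZ^2\le\mu^2+\mu=\mu b,\qquad \mathbb EZ^3\le\mu^3+3\mu^2+\mu\le2\mu b^2.$$
Expand $Z(Z+b)^2$ and use $\mathbb EZ=\mu$. ∎

**Lemma A.3.** Suppose a logger resolves $(M,\pi,\varepsilon)$. Let $w_i$ be its expected number of visits to $i$ under $M$, and call $M'$ *far* if $|v'-v|>\varepsilon$.

(a) The law of the data under $M$ is at total variation distance at least $0.7$ from every mixture of laws under far MDPs.

(b) Every far $M'$ satisfies $\sum_iw_i\,\mathrm{KL}(\nu_i\|\nu_i')>1$.

*Proof.* The event $\{v\in I,\ |I|\le\varepsilon\}$ has probability at least $0.8$ under $M$ and at most $0.1$ under any far $M'$. This proves (a).

By the chain rule, the sum in (b) is the divergence between the two laws of the data, including the logger's randomness. By data processing, it is at least $0.8\log8+0.2\log(2/9)>1$. ∎

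## B Splitting on tapes

Give each group $g$ an infinite tape of independent $g$-suffixes drawn from the true MDP. Each recruit takes the next unread entry. The initial episodes of the trees are independent of each other and of the tapes.

Let $\mathcal F_0$ be side information independent of all these draws. A recruitment number at step $h$ may depend on $\mathcal F_0$, on earlier trees, and on the current tree up to and including the groups occupied at step $h$. It may not depend on the actions within those groups or on anything later.

**Lemma B.1.** The following hold conditionally on $\mathcal F_0$ and the earlier trees.

(a) Under any $M'$, the expected mass arriving at $g$ is $d_g'=\sum_{i\in g}d_i'$. Moreover, $\mathbb EY=v'-v$ and $|Y|\le H^2$.

(b) Under $M$, we have $\mathbb EY^2=\mathbb E\sum x^2\sigma_i^2$. The sum is over steps and particles, where $x$ is the particle's mass after splitting and $i$ is its cell.

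(c) If $\pi$ is deterministic, then $v+Y$ is the mass-weighted sum of the observed rewards.

*Proof.* Reveal the tree one step at a time. Given everything up to the groups and recruitment numbers at step $h$, the remaining paths of all particles are independent suffixes of their groups. This follows from the Markov property for existing particles, and from the use of unread entries for recruits.

Splitting preserves the mass in each group. By induction on $h$, the expected mass at cell $i$ is therefore $d_i'$, and its outgoing transitions have law $\nu_i'$. Thus $\mathbb EY$ equals the expected sum of residuals along one episode of $\pi$ in $M'$. Since $Q_h(s,a)$ averages to $V_h(s)$ under $\pi$, this expectation telescopes to $v'-v$. The total mass at each step is $1$, so $|Y|\le H^2$.

Under $M$, given the past and the cells at step $h$, the step-$h$ residuals are independent and centered. All cross terms in $\mathbb EY^2$ vanish, which gives (b).

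For deterministic $\pi$, we have $Q_h=V_h$ along every particle. The value terms then telescope pathwise, which gives (c). ∎

## C Proof of Theorem 3.1

Fix an adaptive logger that resolves $(M,\pi,\varepsilon)$ in $n$ episodes, with expected counts $w_i$ under $M$. Write $i\in h$ or $g\in h$ for cells or groups at step $h$. Then $\sum_{i\in h}w_i=n$.

### C.1 Consequences of the logger's success

**Lemma C.1.** We have $\varepsilon\ge1/(4n)$. For every $h$ and all numbers $u_i\in[0,1]$,
$$\sum_{i\in h}d_iu_i\sigma_i^2\le\varepsilon\max\Big\{2H,\ \Big(\sum_{i\in h}w_iu_i^2\sigma_i^2\Big)^{1/2}\Big\}.\tag{3}$$

*Proof.* Put $\eta=1/(2nH)$. In every cell, replace the reward by $1$ with probability $\eta$. Each cell has divergence at most $-\log(1-\eta)\le2\eta$, so the weighted divergence is at most $1$. Lemma A.3(b) gives $\eta(H-v)\le\varepsilon$. Replacing rewards by $0$ instead gives $\eta v\le\varepsilon$. Adding the two inequalities proves the first claim.

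Let $D$ be the maximum in (3). At step $h$ only, set $d\nu_i'=(1+u_i\xi/D)\,d\nu_i$. This is a probability law, and $|u_i\xi/D|\le1/2$. From $-\log(1+y)\le-y+y^2$ we get
$$\mathrm{KL}(\nu_i\|\nu_i')\le u_i^2\sigma_i^2/D^2.$$
The weighted divergence is again at most $1$, so $v'-v\le\varepsilon$.

The occupancies at step $h$ and the value functions after step $h$ are unchanged. Hence $v'-v=\sum_{i\in h}d_iu_i\sigma_i^2/D$. ∎

### C.2 The bound $CH^2n^{3/2}$

Run $\pi$ for $m$ episodes and recruit nothing. By Lemma B.1(b) and (3) with $u_i=1$,
$$\mathbb E_MY^2=\sum_id_i\sigma_i^2\le2H^2\varepsilon\sqrt n.$$
Since $\varepsilon\ge1/(4n)$, the choice $m=\lceil8000H^2n^{3/2}\rceil$ meets all the conditions of Lemma A.1.

### C.3 The bound $CH^2nS^{1/3}$

**Groups.** At each $(h,s)$, group the actions in the support of $\pi$ by the integer $p\ge0$ for which
$$H^22^{-p-1}<\sigma_i^2\le H^22^{-p}.$$
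Set $\sigma_g^2=H^22^{-p}$. Actions with $\sigma_i=0$ form one further group, with $\sigma_g=0$. Then
$$\sigma_g^2/2\le\sigma_i^2\le\sigma_g^2\quad(i\in g),\qquad\sum_{g\in h}\sigma_g^2\le2H^2S.\tag{4}$$
Write $d_g=\sum_{i\in g}d_i$ and $w_g=\sum_{i\in g}w_i$.

**The non-adaptive logger.** Let $\bar\mu_h(a\mid s)$ be proportional to $w_{h,s,a}$, and arbitrary where these all vanish. The vector $w/n$ satisfies the flow equations of $M$. By induction on $h$, it is the occupancy measure of $\bar\mu$.

Fix an integer $k$ and put $m=Hkn$. Collect $m$ episodes of $\pi$ to start the trees. For each $h$, also collect a batch of $kn$ episodes from the following Markov policy:

- Before step $h$, follow $\bar\mu$.
- At step $h$, draw an action from $\bar\mu$. If it belongs to a group $g$, redraw it from $\pi$ conditioned on $g$.
- After step $h$, follow $\pi$.

For $g\in h$, this batch supplies some number $K_g$ of $g$-suffixes. Under any $M'$, given all the numbers $K_g$, these suffixes are independent and have the correct laws. We may therefore regard them as the first entries of the tapes, with $\mathcal F_0=\sigma((K_g)_g)$.

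Under $M$, we have $K_g\sim\mathrm{Bin}(kn,w_g/n)$, and so
$$\mathbb E_M\frac1{K_g+1}\le\frac1{kw_g}.\tag{5}$$
The logger uses $2Hkn$ episodes in total.

**Rationing.** Put $b_g=md_g+1$ and $F_g(z)=z/(z+b_g)$. Process the trees in order, and the particles within a step in order of creation. Suppose a particle of mass $x$ arrives at $g$ after total mass $z$ has already arrived there. It recruits
$$j=\lfloor K_g\phi\rfloor,\qquad \phi=F_g(z+x)-F_g(z).$$
The increments $\phi$ sum to less than $1$, so the supply never runs out under any MDP. Lemma B.1 applies.

**The second moment.** Let $Z_g$ be the total mass arriving at $g$ over all $m$ trees. Let $W_g$ be the sum of the squared masses at $g$ after splitting. We have
$$\phi\ge\frac{b_gx}{(Z_g+b_g)^2},\qquad j+1\ge\max\{1,K_g\phi\}\ge\frac{(K_g+1)\phi}2.$$
These inequalities bound each new mass $x/(j+1)$, and they give
$$W_g\le Z_g\min\Big\{1,\ \frac{2(Z_g+b_g)^2}{b_g(K_g+1)}\Big\}.$$

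For $g\in h$, the variable $Z_g$ depends only on the initial episodes and the batches with index below $h$. It is therefore independent of $K_g$. Under $M$, each tree contributes to $Z_g$ an amount in $[0,1]$ with conditional mean $d_g$. Lemma A.2 and (5) now yield
$$\mathbb E_MW_g\le10\,md_gu_g,\qquad u_g:=\min\Big\{1,\frac{md_g+1}{kw_g}\Big\},$$
where $u_g=1$ if $w_g=0$. By Lemma B.1(b),
$$\mathbb E_M\sum_tY_t^2\le10m\sum_hX_h,\qquad X_h:=\sum_{g\in h}d_gu_g\sigma_g^2.\tag{6}$$

**Bounding $X_h$.** The definition of $u_g$ gives $w_gu_g^2\le(md_gu_g+1)/k$. Apply (3) with $u_i=u_g$ for $i\in g$, and $u_i=0$ on ungrouped cells. Using (4),
$$X_h\le2\varepsilon\max\Big\{2H,\sqrt{\frac{mX_h+2H^2S}k}\Big\}\le4H\varepsilon+2\varepsilon\sqrt{\frac{mX_h}k}+3H\varepsilon\sqrt{\frac Sk}.$$
The middle term is at most $X_h/2+2\varepsilon^2m/k$. Therefore
$$X_h\le8H\varepsilon+\frac{4\varepsilon^2m}k+6H\varepsilon\sqrt{\frac Sk}.$$
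Substitute this into (6) and use $m\varepsilon\ge Hk/4$:
$$\frac{\mathbb E_M\sum_tY_t^2}{m^2\varepsilon^2}\le\frac{360H}k+\frac{240H\sqrt S}{k^{3/2}}.$$
For $k=\lceil CHS^{1/3}\rceil$ with $C$ large, this proves (2), and also $m\varepsilon\ge24H^2$. Lemma A.1 completes the proof. ∎

## D Proof of Theorem 3.2

**Upper bound.** Use singleton groups. A particle of mass $x$ at cell $i$ recruits $\lfloor x\sigma_i\sqrt{\rho_i}/\Gamma\rfloor$ suffixes. If $\Gamma=0$, it recruits none.

To obtain a suffix at $i$, the logger runs a policy that visits $i$ with probability $\rho_i$ in $M$ and follows $\pi$ afterwards. It repeats this policy until $i$ is visited.

Under $M$, the expected number of episodes per tree is at most
$$1+\sum_{i:\,d_i>0}\frac{d_i\sigma_i\sqrt{\rho_i}}{\Gamma\rho_i}=2.$$
At a cell with $d_i\sigma_i>0$, every mass after splitting is at most $\Gamma/(\sigma_i\sqrt{\rho_i})$. Lemma B.1 then gives $\mathbb E_MY^2\le\Gamma^2$. Both conclusions also hold when $\Gamma=0$.

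Take $m=\lceil1000\Gamma^2/\varepsilon^2+24H^2/\varepsilon\rceil$ and a budget of $40m$ episodes. Report (1) if all the trees are completed, and $[0,H]$ otherwise.

Under any $M'$, we may generate the suffix of each successful attempt from the tapes of Appendix B. The output is then either the honest interval defined by those tapes or $[0,H]$, so it is honest. Under $M$, Markov's inequality shows that the budget is exceeded with probability at most $0.05$. Lemma A.1 finishes the proof.

**Lower bound.** Let $n=N_{\rm ad}$, and apply (3) with $u_i=\min\{1,2H/(\sigma_i\sqrt n)\}$. The maximum in (3) equals $2H$.

It follows that the cells at step $h$ with $\sigma_i\ge2H/\sqrt n$ contribute at most $\varepsilon\sqrt n$ to $\sum_id_i\sigma_i$. The other cells at that step contribute at most $2H/\sqrt n\le8H\varepsilon\sqrt n$. Under the hypothesis on $\rho_i$, we obtain $\Gamma\le9H^2\varepsilon\sqrt n$. Combine this with $n\ge1/(4\varepsilon)$. ∎

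## E Proofs of the lower bounds

### E.1 Construction of hard instances

There are $J$ states called *lanes*, and one further state that serves as the initial state and later as a sink. The actions are $0,1,\dots,J$. The target always plays $0$.

- At step 1, action $0$ leads to a uniform lane with probability $q/r$. Action $j\ge1$ leads to lane $j$ with probability $q$. All remaining probability goes to the sink. The reward is $0$.
- At step 2, whatever the action, a lane pays Bernoulli$(1/2)$ and the sink pays exactly $1/2$.
- Any later steps are spent in the sink with reward $0$.

Only the lane cells have nonzero residual variance. They have $\sigma_i=1/2$ and $\rho_i=q$, and their total occupancy is $q/r$. Thus $\Gamma=\sqrt q/(2r)$. For $\varepsilon=q/(5r^2)$ and every $J$, Theorem 3.2 gives
$$N_{\rm ad}\le C_1H^2r^2/q\tag{7}$$
with a universal constant $C_1$. The logger is simple: whenever the target enters a lane, it collects $r$ more visits to that lane.

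### E.2 Proof of Theorem 3.3(a)

Let $J=r^3$, which is a multiple of $8$. Fix a list of $N$ policies with $\tau:=qN/r^3\le1/4$. Let $N_j$ be the expected number of episodes whose first action is $j$.

Choose $J/2$ lanes with $N_j\le2N/J$ and pair them. Give the two lanes of each pair opposite uniform signs $z_j$, independently across pairs. Put $z_j=0$ on the other lanes.

Set $\alpha=r^{-1/4}$ and $\beta=r^{-3/4}$. In $M_z$, action $0$ leads to lane $j$ with probability $q(1+\alpha z_j)/(rJ)$, and lane $j$ pays Bernoulli$((1+\beta z_j)/2)$. Everything else is unchanged. Since $\sum_jz_j=0$, this is an MDP, and
$$v_z-v=\frac{q\alpha\beta}{4r}=\frac q{4r^2}>\varepsilon.$$

Let $z'$ be an independent copy of $z$, and put $y_j=z_jz_j'$. The $y_j$ agree within each pair and are independent uniform signs across pairs. Write $\Lambda_z$ for the likelihood ratio of one episode under $M_z$ against $M$.

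Given first action $j\ge1$, we have $\mathbb E_M[\Lambda_z\Lambda_{z'}]-1=q\beta^2y_j$. Given first action $0$, the same quantity is
$$\frac q{rJ}\sum_j\big[(1+\alpha z_j)(1+\alpha z_j')(1+\beta^2y_j)-1\big]=\frac{q(\alpha^2+\beta^2)}{rJ}\sum_jy_j+\frac{q\alpha^2\beta^2}{2r}.$$
Here the terms $\alpha(z_j+z_j')(1+\beta^2y_j)$ cancel within pairs.

The episodes are independent, and each factor $\mathbb E_M[\Lambda_z\Lambda_{z'}]$ is nonnegative. Using $1+u\le e^u$, the $\chi^2$ divergence of the mixture from the law under $M$ satisfies
$$1+\chi^2\le\mathbb E_{z,z'}\exp\Big(\frac\tau2+\sum_j\gamma_jy_j\Big),\qquad\gamma_j=\frac{qN_0(\alpha^2+\beta^2)}{rJ}+qN_j\beta^2.$$
On the chosen lanes, $0\le\gamma_j\le4\tau r^{-3/2}$. There are $J/4$ pairs and $\cosh u\le e^{u^2/2}$, so
$$1+\chi^2\le\exp(\tau/2+8\tau^2)\le e^{5/8}<2.$$
The total variation distance is at most $\frac12\sqrt{\chi^2}<1/2$. By Lemma A.3(a), this logger does not resolve the instance. ∎

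### E.3 Proof of Corollary 3.4

The upper bound is Theorem 3.1. For the lower bound, assume $n\ge4C_1H^2$. Let $r$ be the largest even integer with $r^3+1\le S$ and $C_1H^2r^2\le n$, and put $q=C_1H^2r^2/n$.

By (7), $N_{\rm ad}\le n$. By Theorem 3.3(a), $N_{\rm na}>rn/(4C_1H^2)$. Finally, $r\ge c\min\{\sqrt n/H,S^{1/3}\}$. ∎

### E.4 Proof of Theorem 3.3(b)

We use a coupling that will also serve in E.5. Let $T$ be a positive integer, let $J=T^3$, and consider a precommitted logger with $N\le T/4$ episodes.

Draw *hidden lanes* $\ell_1,\dots,\ell_{T^2}$ independently and uniformly. Define $M_\ell$ by two changes. First, whenever the initial action $0$ leads to a lane, that lane is $\ell_U$ for a uniform index $U$. Second, the reward-producing step in each hidden lane is altered in a way specified below.

Compare the mixture over $\ell$ with the following *auxiliary experiment*. An episode that enters a lane through the initial action $0$ receives an independent uniform lane and uses the altered step. Every other episode behaves as in $M$.

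The policies and first actions are independent of $\ell$, and distinct indices give independent uniform lanes. The two experiments can therefore be coupled to agree unless two episodes draw the same index or some first action names a hidden lane. Their total variation distance is at most
$$\frac{N^2}{2T^2}+\frac{NT^2}{J}\le\frac9{32}.\tag{8}$$

Now take the MDP of E.1 with $q=1$ and $T=r^3$. Let hidden lanes pay Bernoulli$((1+1/r)/2)$. Every $M_\ell$ has value $v+1/(2r^2)$ and is therefore far.

In the auxiliary experiment, each episode uses the altered reward with probability at most $1/r$. That reward has divergence at most $r^{-2}$ from a fair coin. The divergence of the auxiliary experiment from the law under $M$ is thus at most $N/r^3\le1/4$.

By Pinsker's inequality and (8), the mixture is within $\sqrt{1/8}+9/32<0.7$ of the law under $M$. Lemma A.3(a) gives the lower bound, and (7) gives the upper bound. ∎

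### E.5 Proof of Theorem 3.5

Put $L=H-1$, $T=2^L$ and $J=T^3$. There are $J$ lanes, a *waiting state* for each lane, and a sink that also serves as the initial state. The target always plays $0$.

- At step 1, action $0$ leads to a uniform lane, and action $j$ leads to waiting state $j$.
- From waiting state $j$, action $0$ leads to lane $j$, and the other actions stay.
- In a lane, any action stays with probability $1/2$ and otherwise falls into the sink, which is absorbing after step 1.
- The only nonzero reward is $1$, paid for staying in a lane at step $H$.

Thus $v=2^{-L}$.

**Adaptive logging.** At each step $h\ge3$, let every particle in a lane recruit one suffix. Under $M$ this takes one episode, routed through the waiting state.

By Lemma B.1, $v+Y$ is nonnegative and has mean $v'$ under every $M'$. By Markov's inequality,
$$\underline v=\frac1{10m}\sum_{t=1}^m(v+Y_t)$$
is honest. It remains honest if we report $0$ when the budget runs out.

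Under $M$, we have $v+Y=2^{-(L-1)}Z$, where $Z$ counts the surviving particles. This count starts as Bernoulli$(1/2)$ and then evolves for $L-1$ generations with $\mathrm{Bin}(2,1/2)$ offspring. Hence $\mathbb EZ=1/2$ and $\operatorname{Var}Z=L/4$, so $\operatorname{Var}Y=Lv^2$.

Take $m=80L$ independent trees. By Chebyshev's inequality, $\underline v\ge v/20$ with probability at least $0.95$. A tree uses $1+(L-1)/2\le L$ episodes in expectation. A budget of $20mL=1600L^2$ therefore suffices with probability at least $0.95$.

**Precommitted logging.** Suppose $N\le T/4=2^{H-3}$. Use the coupling of E.4, with hidden lanes falling into the sink surely at step $H$. It applies because an episode with first action $j\ge1$ can enter only lane $j$. Every $M_\ell$ has value $0$.

The auxiliary experiment can be coupled with $M$ to agree unless an episode with first action $0$ earns a reward under $M$. This has probability at most $N2^{-L}\le1/4$. By (8), every honest lower bound satisfies
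$$\Pr_M(\underline v>0)\le0.1+\frac9{32}+\frac14<0.9.\qquad∎$$
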